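# The Parallel Complexity of Reproducing Bourdoncle's Fixpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Venet and Thakur parallelize abstract interpretation with a weak partial order (WPO) and guarantee the same result as Bourdoncle's sequential strategy. This paper studies when that guarantee permits polylogarithmic parallel time. For intervals with the standard widening, computing the guaranteed result is P-complete for programs whose single variable is only shifted by constants and tested against upper bounds. With unary constants, the least fixpoint of these programs is in NL. Hardness holds on planar reducible graphs and, for a prescribed depth-first order, on irreducible graphs of treewidth two. On reducible graphs of bounded treewidth, with a fixed number of variables and unary constants, the problem is in NC, even when the WPO is a chain. If inner loops are restarted on each entry, it becomes PSPACE-complete, both for the one-variable programs and for goto-free two-variable programs with binary constants.

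## 1 Introduction

An abstract interpreter infers invariants by solving one equation per control point [Cousot and Cousot 1977]. Widening makes the iteration terminate, but it also makes the result depend on the order of evaluation. The customary order is the recursive strategy of Bourdoncle [1993].

Kim, Venet and Thakur [2020] show that this order can be relaxed without changing the result. Their algorithm runs equations concurrently whenever a *weak partial order* (WPO) allows it. We call its output the *WPO fixpoint*. They report good speedups on programs with many independent paths, and small ones on programs dominated by a single path.

This paper asks how far any algorithm can improve on theirs while keeping its output. The algorithm may read the program, speculate, summarize loops, or avoid iteration altogether. With many variables the question has a dull answer, because straight-line code already evaluates circuits. We therefore concentrate on programs so simple that exact analysis is highly parallel. In a *counter program*, there is one variable and the only statements are `x := x + a` and `assume x <= c`.

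The table gives the complexity of counter programs under the standard interval widening. Constants are unary, and the iteration order is part of the input.

| Result to be computed | Graphs | Complexity |
|---|---|---|
| Least fixpoint | all | in NL |
| Round-robin iteration with widening | all | in NL |
| WPO fixpoint | reducible, bounded treewidth | in NC |
| WPO fixpoint | reducible, planar | P-complete |
| WPO fixpoint | treewidth two | P-complete |
| Iteration that restarts inner loops | all | PSPACE-complete |

Recall that NL ⊆ NC, the class of problems solvable in polylogarithmic time on polynomially many processors. Thus precision, determinism and widening are each compatible with fast parallel analysis of counter programs. Agreement with Bourdoncle's strategy is not, unless NC = P.

This paper makes four contributions:

- We place the least fixpoint and the round-robin result of counter programs in NL (§4).
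- We prove the two P-completeness results (§5).
- We give an NC algorithm for reducible interval programs of bounded treewidth, with a fixed number of variables and unary constants. It yields a dichotomy for reducible programs over minor-closed graph classes (§6).
- We prove PSPACE-completeness under restarting, also for goto-free programs with two variables and binary constants (§7).

§2 sketches the ideas, §3 fixes notation, §8 discusses earlier work, and §9 concludes.

## 2 Overview

***Counter programs.*** Every nonempty interval that arises in a counter program has the form $[-\infty,y]$, so we write just $y$. An edge labeled $\langle a,c\rangle$ stands for `x := x + a; assume x <= c` and maps $y$ to $\min(y+a,c)$. A widening point keeps the first value it receives until it sees a larger one. It then jumps to $\infty$.

***A loop is a NOT gate.*** Give a vertex $p$ the self-loop $\langle1,1\rangle$. If $p$ is entered with 1, it is already stable. If it is entered with 0, it is widened to $\infty$. An outgoing edge $\langle-1,1\rangle$ turns these two results into 0 and 1.

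Such gates compose only if each one finishes before the next reads it. Axiom H5 of Kim et al., which they use to obtain determinism, guarantees exactly this. Round-robin iteration does not wait, and it remains easy.

***Irreducibility provides memory.*** A graph of treewidth two has no room for the wires of a general circuit. We send every signal through one vertex, the *bus*, whose value encodes both a gate number and a bit. Each wire has a widening point that stores a bit in its first value and releases it when the bus reaches the wire's target. The bus must change many times, and edges that bypass loop heads make this possible.

***Reducibility bounds the history.*** In a reducible graph, a loop changes only when its head changes, which happens a bounded number of times. Each vertex therefore has a short history. We find all histories at once on a tree decomposition. The difficulty is to align the iteration counts of different loops without adding edges to the graph.

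## 3 Mathematical Preliminaries

***Programs.*** A *program* is a directed graph $G(V,\to)$ with $n$ vertices, in which self-loops are allowed. Its entry $r$ has no incoming edges and reaches every vertex. Each edge $e$ carries a transformer $\tau_e$ on an abstract domain $\mathcal A$, with $\tau_e(\bot)=\bot$. The equations are $X_v=F_v(X)$, where $F_r=\top$ and

$$F_v(X)=\bigsqcup_{e\,=\,u\to v}\tau_e(X_u)\qquad(v\ne r).$$

Treewidth, planarity and minors refer to the underlying simple undirected graph.

A widening satisfies $a,b\sqsubseteq a\nabla b$, and $a\nabla b=a$ whenever $b\sqsubseteq a$. It is *$H$-bounded* if every sequence $a_0=\bot$, $a_{i+1}=a_i\nabla b_i$ changes at most $H$ times.

An *interval program* has $k$ integer variables. Its edges carry sequences of statements `x := c`, `x := y + c`, `assume x <= c` and `assume x >= c`, where `y` may be `x`. The domain consists of the nonempty boxes and $\bot$. The standard widening satisfies $\bot\nabla b=b$ and otherwise sends each unstable bound to infinity. It is $(2k+1)$-bounded.

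A *counter program* has $k=1$ and edge labels $\langle a,c\rangle$, where $c=\infty$ omits the guard. Its values lie in $\mathbb Z\cup\{\pm\infty\}$, with $\bot=-\infty$, $\top=\infty$, and join equal to maximum. We write $K$ for one plus the sum of the absolute values of a program's finite constants.

***The recursive strategy.*** Fix a depth-first search (DFS) from $r$. The *weak topological order* (WTO) lists the maximal strongly connected sets in topological order. A single vertex without a self-loop is listed as itself. Any other such set $C$ is listed as a *component* $(h\ S)$. Its *head* $h$ is the vertex of $C$ that the DFS discovers first, and its *body* $S$ is the list obtained recursively from $C\setminus\{h\}$.

An edge $u\to v$ is *forward* if $u$ is listed before $v$. Otherwise it is a *back edge*, and $v$ heads a component containing $u$.

The recursive strategy starts with all values $\bot$ and executes the list from left to right.

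- Executing a vertex $v$ sets $X_v:=F_v(X)$.
- A *pass* of $(h\ S)$ sets $X_h:=X_h\nabla F_h(X)$ and executes $S$.
- Executing $(h\ S)$ makes one pass, and then further passes until $F_h(X)\sqsubseteq X_h$.

Kim et al. [2020, §5 and §7] prove that their concurrent algorithm returns the result of this strategy. We denote it by $X^{\rm wpo}$.

A head $v$ is *stable* if $F_v(X)\sqsubseteq X_v$. Any other vertex is stable if $F_v(X)=X_v$. The following facts go back to Bourdoncle.

**Lemma 3.1.** *(a) When an execution of a component or a list ends, all of its vertices are stable. (b) With an $H$-bounded widening, each vertex is updated at most $1+Hn$ times.*

*Proof.* (a) Use structural induction. No edge leads from a later element of a list to an earlier one, so earlier elements remain stable. A component ends with an execution of its body followed by a successful test of its head.

(b) Every pass other than the first of an execution changes the head. Hence a component makes at most $H$ more passes than the component directly enclosing it. The outermost list is executed once. ∎

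***The decision problem.*** The input is an interval program with its WTO, a vertex $v$, a variable `x` and an integer $t$. The question is whether the computed value at $v$ entails `x <= t`. Numbers are unary unless stated otherwise, and reductions use logarithmic space.

An update increases the largest magnitude of a finite bound by at most $K$. By Lemma 3.1, the problem for $X^{\rm wpo}$ is in P.

## 4 Fixpoints That Are Easy to Compute

*Round-robin iteration* sweeps through the vertices in the order of the WTO, ignoring the parentheses and widening at the same heads. It stops when a sweep changes nothing.

**Theorem 4.1.** *For counter programs, the decision problems for the least fixpoint and for the result of round-robin iteration are in NL.*

*Proof.* We use NL = coNL [Immerman 1988; Szelepcsényi 1988], which lets an NL computation use both answers to NL queries about its input.

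[Least fixpoint] The transformers preserve arbitrary suprema. So the value at $v$ is at least $t$ exactly when some path from $r$ maps $\infty$ to at least $t$. Guess this path backward, starting with the *demand* $y=t$. Crossing $\langle a,c\rangle$ requires $y\le c$ and replaces $y$ by $y-a$. Accept on reaching $r$.

Smaller demands are easier to meet. In a shortest witness, successive visits to a vertex therefore have decreasing demands, so no demand exceeds $t+nK$. If a demand falls below $-nK$, we may accept at once, because any simple path from $r$ meets it. Logarithmic space thus suffices.

[Round-robin] Let $f_v$ be the value after the first sweep. Back edges deliver $\bot$ during that sweep, so $f_v$ is the maximum over paths of forward edges. It is not $\bot$, since DFS tree edges are forward. It is $\infty$ or has magnitude at most $nK$, and NL queries determine it.

Call each pair $(v,f_v)$ *derivable*. Further, suppose that $(u,y)$ is derivable, $e=u\to v$, and $\tau_e(y)>f_v$. Then $(v,\infty)$ is derivable if $v$ is a head, and $(v,\tau_e(y))$ is derivable otherwise.

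Values never decrease during the iteration. By induction on time, every value held after the first sweep is derivable. Conversely, all vertices are finally stable, so induction on derivations shows that no derivable value exceeds the final one. The final value at $v$ is therefore its largest derivable value.

Every cycle contains a head, so finite derivable values have magnitude at most $2nK$. Derivability is thus reachability in a graph of polynomial size whose edges are decided by NL queries. ∎

## 5 Lower Bounds for the WPO Fixpoint

A *NOR circuit* has gates $1,\dots,m$ and wires $(s,t)$ with $s<t$. We set $\mathrm{val}(t)=0$ if some wire $(s,t)$ has $\mathrm{val}(s)=1$, and $\mathrm{val}(t)=1$ otherwise. Computing $\mathrm{val}(m)$ is P-complete [Greenlaw et al. 1995].

An *inverter* is a vertex $p$ that has the self-loop $\langle1,1\rangle$ and forms a component $(p)$ by itself. All its other incoming edges have guards at most 1. Its *input* is the maximum that those edges deliver, and its *output* is $\min(X_p-1,1)$.

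**Lemma 5.1.** *Suppose that an inverter with value $\bot$ is executed on input $y\neq\bot$. From the end of that execution onward, its output is 0 if $y=1$, and 1 if $y\le0$.*

*Proof.* The first pass sets $X_p=y$. If $y=1$, no edge ever delivers more, so $X_p$ remains 1. If $y\le0$, the self-loop delivers $y+1$, and the second pass sets $X_p=\infty$. ∎

### 5.1 Planar Reducible Graphs

**Theorem 5.2.** *The decision problem for $X^{\rm wpo}$ is P-complete for counter programs whose graph is planar and has no cycles other than self-loops. These graphs are reducible, and the result holds for every choice of DFS.*

*Proof.* Add to the circuit a new source and its negation, and wire the negation to each old source. This preserves all values and leaves one source.

Draw the wires from left to right and replace each crossing by the standard planar crossover [Goldschlager 1977; McColl 1981]. The crossover computes $z=(a\equiv b)$ and recovers $b$ and $a$ as $a\equiv z$ and $z\equiv b$. Each equivalence is a planar circuit of four NOR gates, and double negations provide branching points on wires. No new source is introduced.

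Turn each gate into an inverter and each wire into an edge $\langle-1,1\rangle$. Join $r$ to the source by $\langle0,0\rangle$. Every WTO lists the inverters in topological order. By Lemma 5.1, each output equals the value of its gate. The output gate therefore has value 0 exactly when its vertex satisfies $X^{\rm wpo}\le1$. ∎

### 5.2 Graphs of Treewidth Two

**Theorem 5.3.** *With the WTO prescribed in the input, the decision problem for $X^{\rm wpo}$ is P-complete for counter programs of treewidth two. This holds even if deleting one vertex leaves a tree.*

*Proof.* Given a NOR circuit, form the list of *items*

$$\mathrm{clock}(1),\ \text{wires leaving }1,\ \mathrm{clock}(2),\ \text{wires leaving }2,\ \dots,\ \mathrm{clock}(m),$$

and number them $1,\dots,N$. The item $\mathrm{clock}(t)$ and the wires leaving $t$ have *stage* $t$.

[Construction] The program has a bus $b$ and a path $r\to h_N\to\dots\to h_1$, whose edges are labeled $\langle0,0\rangle$. Each wire item $i$ has three more vertices $p_i,q_i,g_i$. The remaining edges are these:

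| Item $i$ | Edges | Label |
|---|---|---|
| $\mathrm{clock}(t)$ | $b\to h_i$ | $\langle1,1\rangle$ |
| | $h_i\to b$ | $\langle0,2t\rangle$ |
| wire $(s,t)$ | $b\to p_i$ | $\langle-2s,1\rangle$ |
| | $p_i\to p_i$, $q_i\to q_i$ | $\langle1,1\rangle$ |
| | $p_i\to q_i$, $q_i\to g_i$, $g_i\to h_i$ | $\langle-1,1\rangle$ |
| | $b\to g_i$ | $\langle1-2t,1\rangle$ |
| | $g_i\to g_i$ | $\langle0,\infty\rangle$ |
| | $h_i\to b$ | $\langle0,2t+1\rangle$ |

Deleting $b$ leaves a tree, so the treewidth is at most two. Let the DFS follow the path $r,h_N,\dots,h_1$ first. Define $W_0=b$ and

$$W_i=\begin{cases}(h_i\ W_{i-1})&\text{if item $i$ is a clock,}\\ (h_i\ W_{i-1}\ (p_i)\ (q_i)\ (g_i))&\text{if item $i$ is a wire.}\end{cases}$$

The vertices of $W_i$ are strongly connected through $b$. Once $h_i$ is removed, none of $p_i,q_i,g_i$ reaches $W_{i-1}$. Hence the WTO is $r\ W_N$.

The run begins by setting $h_N,\dots,h_1$ and then $b$ to 0. From then on, each $h_i$ holds 0 or $\infty$. Call the guard of $h_i\to b$ the *level* of $h_i$. An update of $b$ gives it the largest level of any $h_i$ that holds $\infty$, or 0 if there is none.

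Let $T_i$ be the moment at which the first execution of $W_i$ ends. Then $T_{i-1}$ falls within the first pass of $W_i$, and $T_N$ is the end of the run. Until $T_i$, every $h_j$ with $j>i$ still holds 0.

[Invariant] We prove the following for $i=1,\dots,N$.

- **I1.** If item $i$ has stage $t$, then $X_b=2t+1-\mathrm{val}(t)$ at time $T_i$.
- **I2.** If item $i$ is a wire $(s,t)$, then the permanent output of $q_i$ and the first value of $g_i$ both equal $1-\mathrm{val}(s)$.

First consider what I2 implies for a wire item $j=(s,t)$. The edge $b\to g_j$ delivers at most 1, and delivers 1 exactly when $X_b\ge2t$. If $\mathrm{val}(s)=0$, then $g_j$ holds 1 forever. If $\mathrm{val}(s)=1$, then $g_j$ holds 0 until it is updated with $X_b\ge2t$, and holds $\infty$ afterward. The edge $g_j\to h_j$ delivers a positive value exactly when $g_j$ holds $\infty$. Thus:

- **(A)** The head $h_j$ can become $\infty$ only if $\mathrm{val}(s)=1$ and $X_b$ has already reached $2t$.
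- **(B)** If $\mathrm{val}(s)=1$, $X_b\ge2t$, and both $g_j$ and $h_j$ are stable, then $h_j$ holds $\infty$.

Now assume I1 and I2 for all items before $i$.

[Wire step] Let item $i$ be $(s,t)$. Item $i-1$ has stage $s$, so $X_b=2s+1-\mathrm{val}(s)$ at $T_{i-1}$. The vertices $p_i,q_i,g_i$ are executed next, each for the first time.

The input of $p_i$ is $1-\mathrm{val}(s)$. By Lemma 5.1, the outputs of $p_i$ and $q_i$ are $\mathrm{val}(s)$ and $1-\mathrm{val}(s)$. The edge $b\to g_i$ delivers at most $2s+2-2t\le0$. So the first value of $g_i$ is $1-\mathrm{val}(s)$, which proves I2.

The tests of $g_i$ and $h_i$ then succeed. Hence $W_i$ ends without another update of $b$, which proves I1.

[Clock step] Let item $i$ be $\mathrm{clock}(t)$, and put $\beta=2t+1-\mathrm{val}(t)$. At $T_{i-1}$ we have $0\le X_b\le2t-1$; this includes the case $i=1$. The edge $b\to h_i$ delivers 1, so the test of $h_i$ fails and a second pass sets $h_i$ to $\infty$.

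At $T_i$, all of $W_i$ is stable by Lemma 3.1, so $X_b\ge2t$. If $\mathrm{val}(t)=0$, some earlier item $j$ is a wire $(s,t)$ with $\mathrm{val}(s)=1$. By (B), $h_j$ holds $\infty$, so $X_b\ge2t+1$. In both cases $X_b\ge\beta$.

Suppose that $X_b$ exceeds $\beta$ by time $T_i$, and take the first update at which it does. This update reads $\infty$ from some $h_j$ with $j\le i$ and level above $\beta$. Clocks among these items have level at most $2t$. So item $j$ is a wire $(s,t')$ with $2t'+1>\beta$.

By (A), $\mathrm{val}(s)=1$ and the bus had reached $2t'$ before this update, so $2t'\le\beta$. Therefore $\beta=2t'$, which forces $t'=t$ and $\mathrm{val}(t)=1$. This contradicts the existence of a wire $(s,t)$ with $\mathrm{val}(s)=1$, and I1 follows.

Finally, I1 for $i=N$ shows that $X^{\rm wpo}_b\le2m$ exactly when $\mathrm{val}(m)=1$. ∎

The program has at most $4N+2$ vertices, where $N$ counts the gates and wires. Suppose that such programs could be analyzed in time $T(n)$ on polynomially many processors. Then every circuit of size $N$ could be evaluated in parallel time $T(O(N))+O(\log^2N)$.

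Every edge into an $h_i$ has guard at most 1, so `x <= 1` holds at the bus in all concrete executions. The P-complete task here is to predict whether the analyzer raises a false alarm.

Narrowing does not remove either lower bound. Give every head $h$ a new neighbor $h'$, with identity edges $h\to h'\to h$. Since $X_{h'}\le X_h$, the old vertices receive the same values. Planarity, reducibility and the treewidth bound are each preserved. Every component now ends at an exact solution of its equations, which descending iterations leave unchanged.

## 6 A Parallel Algorithm for Reducible Graphs of Bounded Treewidth

This section applies to any domain with an $H$-bounded widening, where $H\ge1$. It does not use monotonicity of the transformers.

We use three standard properties of reducible graphs [Hecht and Ullman 1974]:

- A component can be entered only at its head.
- An edge $u\to h$ is a back edge exactly when $h$ dominates $u$.
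- The component of a head $h$ consists of $h$ and the vertices that reach the source of a back edge into $h$ without visiting $h$.

**Lemma 6.1.** *On a reducible graph, an execution of $(h\ S)$ that starts with $F_h(X)\sqsubseteq X_h$ changes no value.*

*Proof.* The update of $h$ changes nothing. All predecessors of vertices of $S$ lie in the component. The values of the component are either all $\bot$ or as its previous execution left them. In both cases the vertices of $S$ are stable, so executing $S$ changes nothing and the final test succeeds. ∎

We may therefore execute every component in *guarded form*: while $F_h(X)\not\sqsubseteq X_h$, make a pass. Each pass now changes the head, so a component makes at most $H$ passes in the entire run. We regard $V$ as an additional *root* component, with head $r$ and exactly one pass.

### 6.1 Histories

Let $J=\{0,\dots,H\}$. A *history* consists of a map $y_v:J\to\mathcal A$ for every vertex and a map $\lambda_C:J\to J$ for every non-root component. The intended meaning of $y_v(j)$ is the value of $v$ after $j$ passes of its innermost component. That of $\lambda_C(i)$ is the number of passes $C$ has made after $i$ passes of its parent.

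For $u\in C$, let $C=D_0\supset D_1\supset\dots\supset D_\ell$ be all the components within $C$ that contain $u$. Define

$$\Lambda_{C,u}=\lambda_{D_\ell}\circ\dots\circ\lambda_{D_1},\qquad Y_C(j)(u)=y_u(\Lambda_{C,u}(j)),$$

where the empty composition is the identity. Thus $Y_C(j)$ is a valuation of $C$, and its restriction to a child component $D$ is $Y_D(\lambda_D(j))$.

For an edge $e=u\to v$, let $C_e$ be the smallest component containing both ends. Put

$$\lambda_e=\Lambda_{C_e,u},\qquad z_e(j)=\tau_e\big(y_u(\lambda_e(j))\big).$$

If $e$ is a forward edge into a head $v$, then reducibility implies that $C_e$ is the parent of the component of $v$. In every other case, $C_e$ is the innermost component containing $v$.

**Definition 6.2.** A history is *valid* if it satisfies the following conditions.

- **V1.** $y_v(0)=\bot$ for all $v$, $\lambda_C(0)=0$ for all non-root $C$, and $y_r(1)=\top$.
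- **V2.** If $v$ is not a head, then $y_v(j)$ is the join of $z_e(j)$ over the edges into $v$, for all $j\in J$.
- **V3.** Let $h$ head a non-root component $C$. Let $\mathrm{in}$ and $\mathrm{back}$ be the pointwise joins of $z_e$ over the forward and the back edges into $h$. For $1\le i\le H$, write $a_{ij}=\mathrm{in}(i)\sqcup\mathrm{back}(j)$. Then $\lambda_C(i-1)\le\lambda_C(i)$, and:
  - for $\lambda_C(i-1)\le j<\lambda_C(i)$, we have $a_{ij}\not\sqsubseteq y_h(j)$ and $y_h(j+1)=y_h(j)\nabla a_{ij}$;
  - for $j=\lambda_C(i)$, we have $a_{ij}\sqsubseteq y_h(j)$. ■

**Lemma 6.3.** *A reducible program has a valid history. Every valid history satisfies $Y_V(1)=X^{\rm wpo}$.*

*Proof.* [Existence] Give $y_v$ and $\lambda_C$ their intended meanings in the guarded run. For indices beyond the last pass, use the final values and counts. Values in $C$ change only during passes of $C$. By induction on nesting, $Y_C(j)$ is the valuation of $C$ after $j$ passes, or its final valuation if it makes fewer.

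Condition V1 is immediate. Condition V2 holds because a body is stable initially and after every pass.

For V3, consider the $i$-th pass of the parent of $C$. When $C$ is reached, the sources of the forward edges into $h$ already hold the values they keep for the rest of that pass. These edges therefore deliver $\mathrm{in}(i)$, and V3 transcribes the guarded loop. If the parent makes fewer than $i$ passes, V3 only asserts that $h$ is finally stable.

[Correctness] Fix a valid history. We prove the following claim for each component $C$ with head $h$ and each $1\le j\le H$:

> Starting from $Y_C(j-1)$, setting $X_h:=y_h(j)$ and executing the body in guarded form produces $Y_C(j)$.

Assume the claim for the components inside $C$, and follow the body from left to right. Every edge entering the current element comes from $h$ or from an earlier element. These already agree with $Y_C(j)$.

If the element is a vertex, V2 shows that it receives the required value. If it is a component $D$, it starts from $Y_D(\lambda_D(j-1))$, and the forward edges into its head deliver $\mathrm{in}(j)$. Whenever $D$ holds $Y_D(l)$, the back edges into its head deliver $\mathrm{back}(l)$. By V3 and the claim for $D$, the loop advances $l$ one step at a time and stops exactly at $\lambda_D(j)$. So $D$ also ends in agreement with $Y_C(j)$.

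By V1, $Y_V(0)$ is the initial valuation. The claim for the root and $j=1$ completes the proof. ∎

### 6.2 Finding a Valid History

A program is *tabulated* if its domain is finite and the input contains tables for the join, the widening and the transformers. We use two published results.

- For fixed $w$, a graph of treewidth at most $w$ has a binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$. It can be found in parallel time $O(\log^2n)$ with polynomially many processors [Bodlaender and Hagerup 1998].
- Fix a width and a monadic second-order (MSO) sentence about graphs whose vertices and edges carry labels from a fixed finite alphabet. There is a finite bottom-up tree automaton that decides the sentence from a binary tree decomposition of that width. At each node, it reads the labeled subgraph on the bag and the overlaps with the child bags [Courcelle 1990].

**Theorem 6.4.** *Fix $w$ and $H$. For reducible tabulated programs of size $M$, with treewidth at most $w$ and an $H$-bounded widening, $X^{\rm wpo}$ can be computed in time $O(\log^2M)$ on a PRAM with polynomially many processors.*

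*Proof.* Treat all pairs of a vertex $v$ and a value $a\in\mathcal A$ in parallel. Attach a new sink $v'$ to $v$ by an identity edge. It lies only in the root component. By Lemma 6.3, $X^{\rm wpo}_v=a$ exactly when some valid history has $y_{v'}(1)=a$.

Mark the entry, the heads and the back edges, using reachability tests for dominance. Store $\lambda_C$ as a label on the head of $C$, and treat each $\lambda_e$ as an independent label on $e$. Conditions V1–V3 then involve only a vertex, its incoming edges and their sources. One nonlocal condition remains, which we call *coherence*: $\lambda_e=\Lambda_{C_e,u}$ for every edge $e=u\to v$.

[Coherence is MSO-definable] The $\lambda$-labels come from a fixed finite alphabet, and coherence mentions no abstract values. Reachability is MSO-definable. By the properties of reducible graphs listed above, so are membership in the component of a given head, the parent relation, and the chain $D_0\supset\dots\supset D_\ell$ from $C_e$ down to $u$.

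The equality $\Lambda_{C_e,u}(j)=j'$ holds exactly when the heads of this chain can be partitioned into sets $Z_0,\dots,Z_H$ such that:

- the head of $D_0$ is in $Z_j$, and the head of $D_\ell$ is in $Z_{j'}$;
- if the head of $D_{l-1}$ is in $Z_i$, then the head of $D_l$ is in $Z_{\lambda_{D_l}(i)}$.

This is an MSO condition. Hence a fixed tree automaton checks coherence.

[Dynamic programming] Take a binary tree decomposition of logarithmic depth with an empty root bag. Assign each edge to one node whose bag contains both of its ends. A *record* at a node contains:

- a state of the automaton;
- the $y$- and $\lambda$-labels of the vertices and edges in the bag;
- for each vertex in the bag, the joins of $z_e$ over its incoming forward edges and over its incoming back edges, counting only edges assigned at or below this node.

There are $O(|\mathcal A|^{O(wH)})$ records. Call a record *feasible* if it arises from a labeling of the subtree's vertices and edges that satisfies the local conditions at every vertex no longer in the bag. The local conditions are V1–V3 and $y_{v'}(1)=a$.

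To compute the feasible records of a node, try every labeling of its bag together with every choice of feasible child records that agree with it. Check the local conditions of the vertices that leave. Their joins are complete, since all their edges are assigned within the corresponding child's subtree. Then combine the remaining joins, add the edges assigned to this node, and advance the automaton.

Each level of the tree takes time $O(\log M)$ on polynomially many processors. The required history exists exactly when the root has a feasible record with an accepting state. ∎

**Corollary 6.5.** *Fix $k\ge1$ and a minor-closed class $\mathcal G$. Consider reducible interval programs with $k$ variables, unary constants and graph in $\mathcal G$. The decision problem for $X^{\rm wpo}$ is in NC if $\mathcal G$ has bounded treewidth, and is P-complete otherwise.*

*Proof.* Let $H=2k+1$. By Lemma 3.1, every finite bound that arises in an update or a test has magnitude at most $R=(n(1+Hn)+1)K$. The boxes with such bounds, together with $\bot$, form a domain of polynomial size that is closed under join and widening.

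Tabulate the transformers on this domain, replacing out-of-range results by $\top$. The run never uses a replaced entry, so Theorem 6.4 gives the upper bound.

A minor-closed class of unbounded treewidth contains every planar graph [Robertson and Seymour 1986]. Theorem 5.2 then gives hardness. ∎

The upper bound covers goto-free while-programs, which are reducible and have bounded treewidth [Thorup 1998]. It also covers every program of treewidth one. Such a graph is reducible, because each edge toward the entry leads to a dominator and the edges away from the entry are acyclic. The width in Theorem 5.3 is therefore optimal unless NC = P.

**Example 6.6.** Consider a counter program made of $n$ simple loops in sequence. Its WPO is a chain, so WPO scheduling takes at least $n$ steps on any number of processors. With polynomially bounded constants, Theorem 6.4 produces the same result in time $O(\log^2n)$. The processor count is a polynomial of high degree, so this improvement is theoretical. ■

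## 7 Restarting Inner Loops

The recursive strategy keeps the values of an inner loop between its executions. A common alternative discards them, as in syntax-directed interpreters and the Restart policy of Amato and Scozzari [2013]. Define the *restart strategy* by beginning each execution of a component with a reset of all its values to $\bot$. Lemma 5.1 continues to hold between resets.

**Theorem 7.1.** *The decision problem for the result of the restart strategy is PSPACE-complete for (a) counter programs with a prescribed WTO, and (b) goto-free interval programs with two variables and binary constants.*

*Proof.* Each execution of a component makes at most $H+1$ passes. The run thus has at most exponentially many updates, and all bounds have polynomially many bits. Direct simulation uses polynomial space.

For hardness, take a quantified formula $Q_1\xi_1\cdots Q_d\xi_d\,\varphi$ with $\varphi$ in CNF. Write $\Phi_i=Q_i\xi_i\cdots Q_d\xi_d\,\varphi$, so that $\Phi_{d+1}=\varphi$.

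[Part (a)] Build a NOR circuit with inputs $\xi_i$ and with gates $o$ and $\bar o$ that compute $\varphi$ and $\neg\varphi$. Turn its gates into inverters and its internal wires into edges $\langle-1,1\rangle$. Then add:

- a path $r\to h_1\to\dots\to h_{d+1}$, labeled $\langle0,0\rangle$, which the DFS follows first;
- edges $\langle0,0\rangle$ in both directions between $h_{d+1}$ and each gate;
- an edge $\langle0,1\rangle$ from $h_i$ to each gate that reads $\xi_i$;
- for $i\le d$, an edge $\langle-1,1\rangle$ into $h_i$, from $o$ if $Q_i=\forall$ and from $\bar o$ if $Q_i=\exists$.

The WTO nests the components of $h_1,\dots,h_{d+1}$ in this order, with the inverters innermost. For $i\le d$, the head $h_i$ holds 0 in the first pass of an execution and $\infty$ in the second, if there is one. Read these values as $\xi_i=0$ and $\xi_i=1$.

We claim that executing the component of $h_i$ leaves $o$ with output $\Phi_i$ and $\bar o$ with output $\neg\Phi_i$, under the current values of $\xi_1,\dots,\xi_{i-1}$. For $i=d+1$, there is one pass, and it evaluates the circuit by Lemma 5.1.

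For $i\le d$, the first pass leaves $\Phi_{i+1}[\xi_i=0]$ by induction. The back edge forces a second pass exactly when this value is true and $Q_i=\forall$, or false and $Q_i=\exists$. In those cases $\Phi_i=\Phi_{i+1}[\xi_i=1]$, which the second pass computes. In the other cases the first value already equals $\Phi_i$. Hence the run ends with $X_o\le1$ exactly when the formula is false.

[Part (b)] Write $P+Q$ for nondeterministic choice, $P^*$ for `while (*) P`, and $P^+$ for `do P while (*)`. A comparison stands for the corresponding `assume`. Each loop has its own head. Let $[a;f]$ denote the box $x\in[a,a]$, $y\in[0,f]$. Define

$$\begin{aligned}
\mathrm{Flag}(P)&=(y:=0)+(P;\ y:=1),\\
\mathrm{Not}&=(y:=y+1;\ y\le1)^*;\ \mathrm{Flag}(y\ge2),\\
\mathrm{Clear}_i(z)&=(z\ge2^i;\ z:=z-2^i)+(z\le2^i-1),\\
\mathrm{Push}_i&=(y\ge1;\ x:=x+2^i)+(y\le1;\ \mathrm{Not};\ y\ge1),\\
\mathrm{All}_i(P)&=y:=0;\ (\mathrm{Push}_i;\ P;\ \mathrm{Clear}_i(x))^+.
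\end{aligned}$$

The loop in Not widens $[a;0]$ to $[a;\infty]$ and leaves $[a;1]$ unchanged. So Not exchanges $[a;0]$ and $[a;1]$. It follows that $\mathrm{Push}_i$ produces $x=a$ from $[a;0]$ and $x=a+2^i$ from $[a;\infty]$, since in each case the other branch yields $\bot$. On a singleton in $[0,2^{i+1})$, $\mathrm{Clear}_i$ clears bit $i$.

Bit $i$ of $x$ will hold $\xi_i$. Translate the literal $\xi_i$ into

$$y:=x;\ \mathrm{Clear}_d(y);\ \dots;\ \mathrm{Clear}_{i+1}(y);\ y\ge2^i,$$

and translate $\neg\xi_i$ in the same way with last guard $y\le2^i-1$. Translate disjunction into choice and conjunction into sequence. On a singleton $x$, the resulting program Test preserves $x$ if its bits satisfy $\varphi$, and yields $\bot$ otherwise.

Let $P_{d+1}=\mathrm{Flag}(\mathrm{Test})$. Let $P_i=\mathrm{All}_i(P_{i+1})$ if $Q_i=\forall$, and $P_i=\mathrm{All}_i(P_{i+1};\mathrm{Not});\mathrm{Not}$ if $Q_i=\exists$. These programs have polynomial size.

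We claim that $P_i$ maps every nonempty box with $x=a=\sum_{j<i}\xi_j2^j$ to $[a;\Phi_i]$. This holds for $i=d+1$. For the inductive step, suppose that $P$ maps $x=a$ to $[a;f_0]$ and $x=a+2^i$ to $[a+2^i;f_1]$, where $f_0,f_1\in\{0,1\}$.

The first pass of $\mathrm{All}_i(P)$ starts from $[a;0]$ and ends with $[a;f_0]$. If $f_0=0$, the head is stable. Otherwise it is widened to $[a;\infty]$, and a second and last pass ends with $[a;f_1]$. The loop exits from the end of its body, so its result is $[a;f_0\wedge f_1]$. This proves the claim for $\forall$, and De Morgan's law gives it for $\exists$.

Thus the program $x:=0;\ P_1$ ends with $y\le0$ exactly when the formula is false. ∎

The nesting depth in part (a) is $d+2$. On a counter program of depth $d$, the restart strategy makes at most two passes per execution, and so runs in time $2^d$ times a polynomial. Any algorithm that reproduced its result with base $2-\varepsilon$ would decide satisfiability of $d$-variable CNF formulas with the same base.

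## 8 Related Work

Bourdoncle [1993] introduced the recursive strategy, and Kim et al. [2020] made it concurrent. Their optimality statement compares the scheduling constraints of different WPOs. The bounds here apply to all algorithms with the same output.

That widening is not monotone is well known. Kim et al. identify it as the source of nondeterminism in asynchronous iteration. Monniaux [2022] gives a bounded counter loop for which a weaker precondition produces a better invariant. Our inverter is a minimal form of that example.

Reps [1996] proved P-completeness of interprocedural analysis problems, and Mathiasen and Pavlogiannis [2021] studied the parallel complexity of pointer analysis. Those results concern exact solutions, which are easy for our counter programs. A closer analogy is the P-completeness of ordered DFS [Reif 1985], where hardness comes from copying a sequential algorithm. Our reductions do not depend on that result, since they supply the WTO.

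Treewidth has been used for parallel data-flow analysis without widening [Chatterjee et al. 2020]. The closest technique to §6 is due to Goles et al. [2020]. They treat freezing automata networks of bounded alphabet, degree and treewidth in NC, by dynamic programming over short traces, and they prove hardness for large treewidth. We borrow the idea of searching over traces. Their networks have a global clock, whereas our loops have nested clocks that depend on the data. Translating between these clocks recalls the loop timestamps of Naiad [Murray et al. 2013]; here the translations have constant size and are checked in MSO.

## 9 Conclusion

For interval programs with a fixed number of variables and unary constants, the WPO fixpoint can be computed in polylogarithmic parallel time when the graph is reducible and has bounded treewidth. Dropping either graph condition makes the problem P-complete, already for counter programs, whose least fixpoint is in NL. Restarting inner loops makes it PSPACE-complete for counter programs.

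The lower bounds use the standard widening without delays or thresholds. Theorems 5.3 and 7.1(a) also use a prescribed DFS. It remains open whether every graph of bounded treewidth admits some DFS for which the WPO fixpoint can be computed in NC.
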